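# A Short Proof of the Distributed FPTAS for Energy-Constrained Dynamic Flows with Uniform Transit Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fekete, Hall, Köhler, and Kröller gave a distributed FPTAS for maximum dynamic flows with battery constraints and uniform transit times. In their scheme, a node used by $p$ flow paths stores $O(p+1)$ variables. We give a short, self-contained proof of this theorem for synchronous networks, where a flow path includes its starting round. The proof needs no LP duality, no approximate separation, and no imported packing theorem. For short time horizons, its flow paths lie in the time-expanded graph, so they may revisit a node and are counted once per visit. We then show how to obtain simple paths with the same memory bound, a step that the original proof does not address.

## 1 Introduction

**The Problem and Our Results:** In the maximum energy-constrained dynamic flow problem (ECDF), data must travel from a source to a sink before a deadline $T$. Links have limited bandwidth, and every transmission drains the batteries of the nodes involved. The problem is due to Fekete, Hall, Köhler, and Kröller [2]. Their main result [2, Theorem 6] is a distributed FPTAS with small memory for 1-ECDF, the case in which all transit times are 1.

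For long horizons, their proof optimizes over temporally repeated flows. The coefficients of a path in that LP depend on its number of edges, so the dual separation problem is not an ordinary shortest path problem. They approximate it by one, and invoke the Garg–Könemann theorem in a version for approximate oracles. Short horizons are covered by a one-sentence sketch.

We optimize over the *total* amount sent along each path and distribute it over time afterwards. Path prices then become sums of edge prices, and a direct comparison with an optimal solution replaces the dual. Our results for 1-ECDF are the following.

- The approximation guarantee follows from one potential argument (Lemma 1) and one counting argument (Lemma 2). These replace the temporally repeated LP, its dual, Lemmas 4 and 5, and Theorem 5 of [2].
- The algorithm runs on the network within the memory bound for all horizons (Theorem 1). Here flow paths are paths in the time-expanded graph, as in [2, Lemma 1].
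- The solution can be made to use simple paths only, as the path LP of [2] requires (Theorem 2). A search in the time-expanded graph does not guarantee this, so the sketch in [2] needs such a step as well.

For long horizons we match the running time of [2, Lemma 6]. For short horizons our polynomials are larger than the one stated in [2, Lemma 7]. That bound is not part of the main theorem, and we do not reprove it.

Section 2 fixes the model. Sections 3 and 4 contain the short proof, and Section 5 treats simple paths.

**Flows over time:** Repeating a static flow over time goes back to Ford and Fulkerson [5]. Averaging a dynamic flow over time is used by Fleischer and Skutella [4] and in [2, Lemma 4]. Our Lemma 2 combines these two ideas. Fleischer and Skutella [3,4] also proved that storage at intermediate nodes does not reduce the cost of a flow over time. Our Lemma 4 adapts their theorem to batteries and shared bandwidths, and the idea of minimizing the squared storage is theirs.

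**Fractional packing:** Algorithm 1 is a variant of the multiplicative weights method of Garg and Könemann [6], analyzed in the manner of Young [8]. We claim no novelty for it. Running this method with a distributed Bellman–Ford search, and separating the cases at $T=n/\varepsilon$, are both taken from [2].

**Wireless sensor networks:** ECDF is also treated in Kröller's thesis [7]. Bodlaender et al. [1] study integral flows with battery constraints but without time.

## 2 Problem and Definitions

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes, $m$ edges, a source $s$, and a sink $t\ne s$. Edges have bandwidths $u_e>0$ and energy costs $c^{\mathrm s}_e,c^{\mathrm r}_e\ge0$. Nodes have batteries $C_v\in(0,\infty]$, with the convention $1/\infty=0$. The horizon is an integer $T\ge1$, given in binary.

A *hop* crosses an edge $e=vw$ from $v$ in some round $\theta\in\{0,\dots,T-1\}$ and arrives at $w$ in round $\theta+1$. Each unit of flow on the hop takes $c^{\mathrm s}_e$ from the battery of $v$ and $c^{\mathrm r}_e$ from that of $w$. It also takes one unit of the bandwidth of $e$ in round $\theta$, which the two directions share.

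A *flow path* $(P,\theta)$ is an $s$-$t$-walk $P$ whose hops occupy consecutive rounds, starting with $\theta$.

**1-ECDF problem definition:** A *solution* assigns amounts $x_P(\theta)\ge0$ to the flow paths so that no bandwidth and no battery is exceeded. Its *value* is the sum of these amounts, and OPT is the largest possible value.

A solution is *simple* if all its walks are simple paths. These are exactly the feasible points of the LP (1)–(4) in [2]. We write $p(v)$ for the number of flow paths with positive amount that use $v$, counted once per visit. In a simple solution, each of them is counted exactly once.

**Distributed model:** The nodes work in synchronous *steps* and send $O(1)$ variables to each neighbor per step. A variable holds an identifier or a rational number. Every node knows $n,m,T,\varepsilon$. It can read its battery capacity and the data of its incident edges, and it processes incoming messages one at a time. This read-only input does not count as storage. As in [2], the messages of the algorithm are not charged to the batteries. Throughout, $0<\varepsilon\le\frac12$.

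## 3 Centralized Algorithm

Consider $M\ge2$ *resources* and a finite, nonempty set of *routes*. One unit of flow on route $R$ consumes the fraction $a_r(R)\ge0$ of resource $r$, and the vector $a(R)$ is nonzero. An assignment $z\ge0$ of amounts to routes is *feasible* if $\sum_R z_Ra_r(R)\le1$ for all $r$. Let $F^*$ be the largest value $\sum_Rz_R$ of a feasible assignment. Given weights $y_r$, the *price* of $R$ is $\pi(R)=\sum_r y_ra_r(R)$.

> **Algorithm 1.** Greedy packing
>
> 1. Set $z:=0$. Give every resource the weight $y_r:=1$ and the load $L_r:=0$.
> 2. Repeat $M\lceil2\varepsilon^{-2}\ln M\rceil$ times:
>    - Find a route $R$ of least price, and add $\delta:=1/\sum_ra_r(R)$ to $z_R$.
>    - For every $r$, add $\delta a_r(R)$ to $L_r$ and multiply $y_r$ by $1+\varepsilon\delta a_r(R)$.
> 3. Return $z/L$, where $L=\max_rL_r$.

**Lemma 1.** *Algorithm 1 returns a feasible assignment of value at least $(1-\varepsilon)F^*$.*

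*Proof.* Dividing by the largest load ensures feasibility. Let $\Phi=\sum_ry_r$, and let $z^*$ be optimal. The route $R$ chosen in an iteration satisfies

$$F^*\pi(R)\le\sum_{R'}z^*_{R'}\pi(R')=\sum_ry_r\sum_{R'}z^*_{R'}a_r(R')\le\Phi .$$

So the iteration increases $\Phi$ by $\varepsilon\delta\pi(R)\le\varepsilon\delta\Phi/F^*$. Moreover, $y_r\ge(1+\varepsilon)^{L_r}$ throughout, because $1+\varepsilon\xi\ge(1+\varepsilon)^\xi$ for $0\le\xi\le1$. If $F$ is the sum of all increments $\delta$, then at the end

$$(1+\varepsilon)^L\le\Phi\le M\exp(\varepsilon F/F^*).$$

Each iteration adds exactly 1 to $\sum_rL_r$, so $L\ge2\varepsilon^{-2}\ln M$. Taking logarithms gives

$$\varepsilon F/F^*\ge L(\varepsilon-\varepsilon^2/2)-\ln M\ge L(\varepsilon-\varepsilon^2).$$

Hence $F/L\ge(1-\varepsilon)F^*$. □

A *static flow* assigns amounts $z_P\ge0$ to the simple $s$-$t$-paths, obeys the batteries, and puts a total of at most $Tu_e$ on each edge $e$. Its *spread* sends $z_P/T$ along $P$ in every starting round $0,\dots,T-|P|$, where $|P|$ is the number of edges of $P$.

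**Lemma 2.** *There is a static flow of value* OPT. *The spread of a static flow of value $F$ is a simple solution of value at least $(1-n/T)F$.*

*Proof.* For the first claim, take an optimal solution, forget the rounds, and delete closed subwalks.

In a spread, each path has between $T-n$ and $T$ starting rounds. The lower bound gives the value, and the upper bound shows that the batteries are obeyed. In any one round, at most one copy of $P$ crosses a given edge $e$. So $e$ carries at most $\sum_{P\ni e}z_P/T\le u_e$ in that round. □

## 4 Distributed Algorithm for 1-ECDF

We run Algorithm 1 with the batteries as resources, together with the following routes and edge resources.

| Horizon | Routes | Edge resources | Output |
|---|---|---|---|
| long: $T>n/\varepsilon$ | simple $s$-$t$-paths | each $e$, with capacity $Tu_e$ | the spread of the result |
| short: $T\le n/\varepsilon$ | flow paths | each pair $(e,\theta)$, with capacity $u_e$ | the result itself |

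In both cases $M=O(mn/\varepsilon)$, and the price of a route is the sum of the prices of its hops. A hop from $v$ to $w$ over $e$ in round $\theta$, whose edge resource $r$ has capacity $b_r$, has the price

$$\pi_\theta(v,w)=\frac{y_r}{b_r}+\frac{y_vc^{\mathrm s}_e}{C_v}+\frac{y_wc^{\mathrm r}_e}{C_w}>0 .$$

**Lemma 3.** *The network can perform an iteration in $O(n)$ steps for a long horizon, and in $O(T^2)$ steps for a short one. A node needs $O(1)$ variables, plus $O(1)$ for each visit by each distinct route chosen so far.*

*Proof.* A node stores the weight and load of its battery and of those incident edge resources whose load is positive. All other weights equal 1. A visit uses at most two edge resources, so this is within the bound.

*Search.* For a long horizon, prices do not depend on $\theta$. The Bellman–Ford algorithm finds a cheapest path in $O(n)$ steps, with one distance and one predecessor per node. A token then follows the predecessors from $t$ to $s$.

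For a short horizon, let $d_\theta(v)$ be the least price of reaching $v$ from $s$ in round $\theta$. Then $d_\theta(s)=0$ for all $\theta$, and for $w\ne s$,

$$d_0(w)=\infty,\qquad d_{\theta+1}(w)=\min_{v:\,vw\in E}\bigl(d_\theta(v)+\pi_\theta(v,w)\bigr).\tag{1}$$

The nodes evaluate (1) in $O(T)$ steps, each keeping only its current value. The sink remembers a round $\theta\le T$ that minimizes $d_\theta(t)$ and creates a token marked $\theta$. (If all these values are infinite, then OPT $=0$ and the output is empty.) While a node $w\ne s$ holds the token with mark $\theta$, the network evaluates (1) again. This time $w$ notes a neighbor attaining $d_\theta(w)$ and passes the token to it, marked $\theta-1$. After at most $T$ repetitions, the token has traced a cheapest route back to $s$.

*Update.* In both cases, each visit of the token after it starts at $t$ is recorded as a table entry: the next node on the route, and the index of the corresponding entry there. An identical entry is reused if one exists. By induction, the entries at $v$ correspond one-to-one to the distinct final segments of chosen walks that begin at $v$. Thus an entry at $s$, together with the starting round if the horizon is short, identifies the route $R$. The source stores $z_R$ there.

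On its way, the token also adds up $\sum_ra_r(R)$. The source computes $\delta$ and sends it along $R$. Each node on $R$ adds up its battery use over all its visits and updates its loads and weights. □

**Theorem 1.** *1-ECDF admits a distributed FPTAS in which every node $v$ stores $O(p(v)+1)$ variables.*

*Proof.* By Lemma 1, and by Lemma 2 if the horizon is long, the output is a solution of value at least $(1-\varepsilon)^2\,\mathrm{OPT}$. Every chosen route carries positive flow in it, so Lemma 3 gives the memory bound.

Each phase is allotted its worst-case number of steps, so all nodes know the schedule in advance. At the end, $L$ is found by flooding in $n$ steps, and $s$ rescales its amounts. The total number of steps is $O(\varepsilon^{-2}mn\log n)$ for a long horizon and $O(\varepsilon^{-5}mn^3\log(n/\varepsilon))$ for a short one. All numbers have polynomial length, since each update factor is a rational of polynomial length determined by the input and one route. □

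For a long horizon, the solution is simple and is stored through the numbers $z_P$. In that case the memory bound holds even if flow paths that differ only in their starting round are counted once.

## 5 Extension to Simple Paths

For a short horizon, the walk found by (1) may contain a cycle. Restricting the search to simple paths is NP-hard for general prices. Indeed, let $T=n-1$, let the edges at $s$ be cheap only in the first round, and let those at $t$ be cheap only in the last. Then the cheap simple flow paths are the Hamiltonian $s$-$t$-paths.

Instead, we let flow wait at nodes, which makes cycles useless. A small penalty on duration then ensures that little flow waits, and we discard the flow that does.

In this section, a *route* $R$ is a simple $s$-$t$-path whose hops occupy increasing, but not necessarily consecutive, rounds. The resources are those for a short horizon, and waiting consumes none of them. Let $k(R)$ be the number of hops, and let $\ell(R)\le T$ be the time from departure to arrival. The route is *direct* if $\ell(R)=k(R)$. Direct routes are exactly the simple flow paths. Any $s$-$t$-walk with increasing rounds becomes a route when its closed subwalks are replaced by waiting, and this only deletes hops.

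**Lemma 4 (cf. Fleischer and Skutella [3,4]).** *For every feasible assignment $z$, there is a feasible assignment $z'$ of the same value that uses only direct routes and satisfies $\sum_Rz'_Rk(R)\le\sum_Rz_Rk(R)$.*

*Proof.* Orient each edge both ways, omitting arcs into $s$ and out of $t$. Describe a flow by the amount $f_{vw}(\theta)$ entering arc $vw$ in round $\theta$, and the amount $S_v(\theta)\ge0$ waiting at $v$ from round $\theta$ to $\theta+1$. Both vanish unless $0\le\theta<T$, and we put $S_s=S_t=0$. Conservation at $v\ne s,t$ reads

$$S_v(\theta)-S_v(\theta-1)=\sum_wf_{wv}(\theta-1)-\sum_wf_{vw}(\theta).\tag{2}$$

Consider the flows that have the value of $z$, satisfy $0\le f_{vw}(\theta)\le u_{vw}$, and send in total no more than $z$ over each arc. They form a nonempty polytope, and they obey the batteries. Choose one that minimizes $\sum f$ and, subject to this, $\sum S^2$.

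Opposite flows on an edge in the same round could be replaced by waiting, which would lower $\sum f$. The same holds for a closed subwalk in a path decomposition. So $f$ obeys the shared bandwidths and decomposes into routes. It remains to show that $S=0$.

Suppose not, and let $U$ be the set of pairs $(v,\theta)$ at which $S$ attains its maximum. Label the time-expanded arc from $(v,\theta)$ to $(w,\theta+1)$ with $g=f_{vw}(\theta+1)-f_{vw}(\theta)$. By (2), the net inflow of $g$ at $(v,\theta)\in U$ is

$$S_v(\theta+1)-2S_v(\theta)+S_v(\theta-1).$$

This is nonpositive throughout $U$, and negative at an earliest member of $U$. Summing over $U$, we find an arc that enters $U$ with $g<0$ or leaves $U$ with $g>0$.

On this arc, move a small amount $\gamma>0$ from the larger of $f_{vw}(\theta)$ and $f_{vw}(\theta+1)$ to the smaller. This preserves the bounds on $f$ and the arc totals. The round that gains flow is that of the endpoint in $U$, so it lies within the horizon. By (2), $S$ drops by $\gamma$ at the endpoint in $U$. It rises by $\gamma$ at the other endpoint, unless that belongs to $s$ or $t$, and changes nowhere else. The other endpoint is outside $U$, so $\sum S^2$ decreases for small $\gamma$, a contradiction. □

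**Theorem 2.** *1-ECDF admits a distributed FPTAS that returns a simple solution and in which every node $v$ stores $O(p(v)+1)$ variables.*

*Proof.* Only short horizons remain. Give route $R$ the profit $q(R)=1-\varepsilon\ell(R)/T\in[1-\varepsilon,1]$, and write $q(z)=\sum_Rz_Rq(R)$. Let $q^*$ be the largest profit of a feasible assignment. Turning the walks of an optimal solution into routes shows that $q^*\ge(1-\varepsilon)\mathrm{OPT}$.

Run Algorithm 1 with accuracy $\varepsilon^2/T$ on the vectors $a(R)/q(R)$, and divide each resulting amount by $q(R)$. By Lemma 1, this gives a feasible $z$ with $q(z)\ge(1-\varepsilon^2/T)q^*$.

*Value.* Let $W$ be the amount that $z$ puts on routes that wait. These routes have $\ell\ge k+1$, so the assignment $z'$ of Lemma 4 satisfies

$$q^*\ge q(z')\ge q(z)+\varepsilon W/T .$$

Hence $W\le\varepsilon q^*$. The direct part $x$ of $z$ is therefore a simple solution of value at least $q(z)-W\ge(1-2\varepsilon)q^*$.

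Forgetting the rounds turns $z$ into a static flow. Let $\bar x$ be its spread. We output $(1-\varepsilon)x+\varepsilon\bar x$, which is a simple solution of value at least $(1-4\varepsilon)\mathrm{OPT}$. The term $\bar x$ is included only for the memory bound.

*Search.* For each $\sigma\in\{0,\dots,T-1\}$, evaluate (1) with two changes: $d_\theta(s)=\infty$ for $\theta<\sigma$, and $d_\theta(w)$ is an additional candidate for $d_{\theta+1}(w)$. Hop prices are positive and waiting is free, so a cheapest walk has no closed subwalk. Thus $d_\theta(t)$ is the least price of a route within the interval $[\sigma,\theta]$.

The sink announces the pair $\sigma<\theta$ that minimizes $d_\theta(t)/(1-\varepsilon(\theta-\sigma)/T)$. Tracing back as in Lemma 3 yields a route that minimizes $\pi(R)/q(R)$. An iteration takes $O(T^2+n)$ steps, for a total of $O(\varepsilon^{-9}mn^5\log(n/\varepsilon))$.

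*Memory.* The tables of Lemma 3 record the underlying paths, all of which carry flow in $\bar x$. A node keeps its arrival and departure rounds for the current route only. The source keeps the total amount of each path and the positive amounts of direct routes.

Finally, suppose a chosen route on $P$ makes its $i$th hop in round $\theta$. Then $0\le\theta-i+1\le T-|P|$, so the flow path $(P,\theta-i+1)$ of $\bar x$ makes the same hop. Hence at most $2p(v)$ edge resources at $v$ have positive load. □

## 6 Conclusion and Open Problems

The distributed FPTAS for 1-ECDF follows from greedy packing and the fact that a static flow can be spread over a long horizon at little loss. Simulating the network on one processor also gives the centralized FPTAS of [2, Theorem 4].

For short horizons, we spend extra time on recomputing distances to save memory, and on the higher accuracy that makes waiting rare. It would be interesting to reach the running time stated in [2, Lemma 7] with simple paths and $O(p(v)+1)$ variables per node.
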